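# The Minimax Rate of 2-Coordinate Methods for Simplex Constrained Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how fast a smooth convex function can be minimized over a simplex by a method that sees full gradients but changes only two variables per iteration. The answer is governed by the metric formed by the square roots of the local Lipschitz constants $L_{pq}$. Let $\sigma_m$ be the largest squared separation of $m$ indices in this metric. We construct a deterministic method whose error after $k$ iterations is at most $k^{-2+o(1)}\max_{m\le k}m\sigma_m$. We also prove a lower bound for all deterministic methods, given by the same expression with $m$ restricted to $m\ge k^{1/2+o(1)}$. For $n$ variables with equal constants, the minimax rate is therefore $\min\{1/k,n/k^2\}$ until $k$ is nearly $n^2$. For indices that fill a region of dimension $D\ge2$, it is $k^{-1-2/D}$, independently of $n$. Both statements hold up to a factor $k^{o(1)}$. The method also applies to double-sided simplex sets.

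**Keywords** Simplex-type constraints · Coordinate descent · Rate of convergence · Lower complexity bounds · Metric entropy

## 1 Introduction

Coordinate methods replace one large update by many small ones, and their efficiency is measured by the number of updates they need. For smooth convex problems in $n$ variables without coupling constraints, Nesterov [1] proved the rates $O(n/k)$ and, with acceleration, $O(n^2/k^2)$ for random selection of the coordinates; see also [2]. Greedy selection, which inspects the whole gradient, can be faster than random selection [3]. Accelerated greedy methods were studied in [4, 5], but their momentum steps change all the variables.

Under a linear equality constraint at least two variables must move together, as in the SMO algorithm for support vector machines [6]. Beck [7] analyzed a greedy 2-coordinate descent method in terms of *local Lipschitz constants* $L_{pq}$, one for each pair of variables. He proved an $O(n^2/k)$ rate on one-sided simplex sets, and asked whether upper bounds on the variables can be handled and whether the dimension can be removed from the estimate. Dimension-dependent rates under two-sided bounds are given in [8–10]. Ramesh et al. [11] obtained dimension-free linear rates under a Polyak–Łojasiewicz condition, with a rule that may change more than two variables when bounds are present. The conditional gradient method, which rescales all the variables, has the dimension-free rate $O(1/k)$ [12]. For approximation in a Hilbert space, the squared error of $k$-term approximations decays faster than $1/k$ when the dictionary has small metric entropy [13]. Siegel and Xu [14] showed that the orthogonal greedy algorithm attains such rates. That algorithm recomputes all the coefficients at each iteration and does not keep them bounded.

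These results leave open what the best 2-coordinate method can achieve. The polynomial lower bounds based on sparsity [12, 15] or on the number of gradient evaluations [16, 17] end after about $n$ iterations, that is, after a single pass over the variables. The lower bounds for coordinate methods in [2, 18] assume random or oblivious selection, and so exclude greedy rules.

In this paper we bound the minimax error $\mathcal E_k$ of deterministic 2-coordinate methods on the unit simplex from both sides, for every matrix of local Lipschitz constants. With $\sigma_m$ defined in (2) below, we prove that for every $\eta\in(0,1)$ and all large $k$,

$$
\frac{c}{k^2\ln k}\ \max_{C\sqrt{k\ln k}\le m\le k} m\sigma_m\ \le\ \mathcal E_k\ \le\ \frac{C_\eta}{k^{2-\eta}}\ \max_{2\le m\le k} m\sigma_m . \tag{1}
$$

Here $c$ and $C$ are absolute constants, and $C_\eta$ depends only on $\eta$. The dimension does not appear. The two sides agree up to a factor $k^{o(1)}$ whenever the maximum on the right is attained, up to a constant, in the range on the left.

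The setting is described in Sect. 2. Section 3 develops the geometry of the local Lipschitz constants, and Sect. 4 introduces the auxiliary objectives used in the analysis. In Sect. 5 we construct a multilevel method that gives the upper bound and also handles two-sided constraints. The lower bound is proved in Sect. 6, and Sect. 7 works out three examples.

## 2 Problem Formulation and Setting

We write $e_p$ for the standard basis vectors, $e$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm. The problem is

$$
\text{(P)}\qquad \min\{f(x):x\in X\},\qquad X=\Big\{x\in\mathbb R^n:\sum_{p=1}^n x_p=K,\ l_p\le x_p\le u_p\Big\},
$$

where $-\infty<l_p<u_p\le\infty$ and $\sum l_p<K<\sum u_p$. Its optimal value is $f^*$, and $R$ is the $\ell_1$-diameter of $X$. The unit simplex $\Delta_n$ corresponds to $K=1$, $l_p=0$ and $u_p=\infty$. We fix a nonzero, nonnegative, symmetric matrix $(L_{pq})$ with zero diagonal.

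**Assumption 1**

- *The function $f$ is convex and continuously differentiable on $X$. For all $x\in X$ and $p\ne q$, the derivative of $t\mapsto f(x+t(e_p-e_q))$ is $L_{pq}$-Lipschitz on the interval of feasible $t$.*
- *The numbers $d(p,q)=\sqrt{L_{pq}}$ satisfy the triangle inequality.*

By Lemma 3.1 below, the second item entails no loss of generality.

A *step* replaces $x\in X$ by a point $x+t(e_p-e_q)\in X$, possibly with $t=0$. A *2-coordinate method* produces $x^0,\dots,x^k$ by making one step per iteration. Each step may depend in any deterministic way on $X$, $(L_{pq})$, $k$, and the values and gradients of $f$ at all the points visited so far. The function values need not decrease, and only steps are counted.

For $X=\Delta_n$, let $\mathcal E_k$ be the infimum, over all such methods and starting points, of the supremum of $f(x^k)-f^*$ over all $f$ satisfying Assumption 1. For $m,k\ge2$, define

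$$
\sigma_m=\max_{|S|=m}\ \min_{p\ne q\in S}L_{pq},\qquad V_k=\max_{2\le m\le k}m\sigma_m, \tag{2}
$$

where $S\subseteq\{1,\dots,n\}$, and $\sigma_m=0$ for $m>n$.

## 3 Mathematical Preliminaries

**Lemma 3.1** *Let $f$ satisfy the first item of Assumption 1.*

(a) *That item remains valid when the numbers $\sqrt{L_{pq}}$ are replaced by the shortest path distances that they generate.*

(b) *For all $x,y\in X$, we have $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac{\sigma_2}{8}\|y-x\|_1^2$.*

*Proof* Suppose first that $f$ is smooth. At a relative interior point of $X$, the map $w\mapsto(w^T\nabla^2f\,w)^{1/2}$ is a seminorm on $e^\perp$, and its value at $e_p-e_q$ is at most $\sqrt{L_{pq}}$. The triangle inequality gives (a). It also gives (b), because each $w\in e^\perp$ is a nonnegative combination of vectors $e_p-e_q$ with total weight $\|w\|_1/2$. In general, mollify $f$ within the affine hull of $X$, pass to the limit on compact subsets of the relative interior, and extend to the boundary by the continuity of $\nabla f$. □

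### 3.1 A Tree of Partitions

Until the end of Sect. 5, fix integers $J\ge2$ and $k\ge4^J$, and put

$$
B=\lfloor k^{1/J}\rfloor,\qquad N_j=B^{j-1},\qquad \delta_j=4\sqrt{V_k/N_j}\qquad(0\le j\le J).
$$

Thus $B\ge4$ and $\delta_{j-1}^2=B\delta_j^2$.

**Lemma 3.2** *There are successively finer partitions $\mathcal P_1,\dots,\mathcal P_J$ of $\{1,\dots,n\}$ such that $\mathcal P_j$ has at most $N_j$ members, each of $d$-diameter at most $\delta_j$.*

*Proof* Let $S_j$ be a maximal set of indices with pairwise distances greater than $\delta_j/4$. Since $\sigma_{N_j+1}\le V_k/N_j=(\delta_j/4)^2$, we have $|S_j|\le N_j$. Send each index to a nearest point of $S_J$, and each point of $S_{j+1}$ to a nearest point of $S_j$. Let $\mathcal P_j$ consist of the nonempty fibers of the resulting map into $S_j$. This map moves an index by at most $(\delta_j+\dots+\delta_J)/4\le\delta_j/2$. □

Let $\mathcal P_{J+1}$ be the partition into singletons. A member $C$ of $\mathcal P_j$ is a *cell* of *level* $j$ and *length* $\delta_C=\delta_{j-1}$. Cells of different levels are regarded as distinct. They form a tree whose root is the only cell of level 1 and whose leaves are the coordinates. We identify every other cell with the edge to its parent. For $w\in\mathbb R^n$, put

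$$
w(C)=\sum_{p\in C}w_p,\qquad A_jw=(w(C))_{C\in\mathcal P_j},\qquad \|w\|_{>j}=\sum_{\operatorname{level}(C)>j}\delta_C|w(C)| .
$$

For $1\le j\le J$ we have

$$
\delta_j\|A_jw\|_1\le\|w\|_{>j},\qquad \|w\|_{>j-1}=\delta_{j-1}\|A_jw\|_1+\|w\|_{>j}. \tag{3}
$$

If two points of $X$ differ in $s$ coordinates, then they differ on at most $Js$ cells.

The *path* of a pair $p\neq q$ consists of the cells containing exactly one of $p$ and $q$. Let $\delta(p,q)$ be the largest length on this path. By Lemma 3.2, $d(p,q)\le\delta(p,q)$.

A vector $w\in e^\perp$ defines a flow $(w(C))_C$ on the tree. We will use its *conformal decomposition* [19]: $w$ is a nonnegative combination of vectors $e_p-e_q$ such that, on each cell $C$ of the corresponding path, $w(C)$ is nonzero and has the sign of $(e_p-e_q)(C)$. Such decompositions were applied to working set selection in [20].

### 3.2 A Prox Function

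**Lemma 3.3** *For $1\le j\le J$ there is a differentiable convex function on $\mathbb R^{\mathcal P_j}$ whose Bregman distance $D_j$ satisfies*

$$
\tfrac12\|y-z\|_1^2\le D_j(y,z)\le N_j\|y-z\|^2,\qquad D_j(y,0)\le6\ln k\,\|y\|_1^2. \tag{4}
$$

*Proof* Let $r=2\ln k$, and let $\omega$ be the conjugate of

$$
\omega^*(g)=\frac{\|g\|_r^2}{12(r-1)}+\frac{\|g\|^2}{4N_j}.
$$

We use two standard facts [21, Chap. 5]. The function $\frac12\|\cdot\|_r^2$ is $(r-1)$-smooth with respect to $\|\cdot\|_r$. A convex function is $a$-smooth if and only if its conjugate is $1/a$-strongly convex in the dual norm.

Since $\|g\|_r^2\le k^{2/r}\|g\|_\infty^2\le3\|g\|_\infty^2$, each summand of $\omega^*$ is $\frac12$-smooth with respect to $\|\cdot\|_\infty$. Also, $\omega^*$ is $1/(2N_j)$-strongly convex in the Euclidean norm. This gives the first two inequalities. Finally, $0\le\omega(y)\le3(r-1)\|y\|_1^2$, so $D_j(y,0)=\omega(y)$ and the third follows. □

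## 4 Auxiliary Objectives and Proposals

### 4.1 Admissible Objectives

Put $\lambda_j=\delta_{j-1}^2/N_j$. A *prox term of level $j$* is a function

$$
x\mapsto\lambda_j\alpha^2D_j\big((A_jx-b)/\alpha,\ z\big),
$$

where $\alpha>0$, $b$ and $z$ are arbitrary. It is $\lambda_j$-strongly convex with respect to the seminorm $\|A_j\cdot\|_1$.

Let $I_C=[l_p,u_p]\cap\mathbb R$ if $C$ is the leaf $\{p\}$, and let $I_C=\mathbb R$ for all other cells. An objective is *admissible* if it has the form

$$
F(x)=f(x)+\rho(x)+\sum_C\psi_C(x(C)).
$$

Here $\rho$ is a sum of prox terms of distinct levels, and each $\psi_C$ is convex and continuous on $I_C$ and equal to $+\infty$ outside it. The functions $\rho$ and $\psi_C$ are known to the method.

Along $t(e_p-e_q)$, a prox term of level $j$ is constant unless $\mathcal P_j$ separates $p$ from $q$. In that case, by (4), it exceeds its linearization by at most $2\delta_{j-1}^2t^2$. Summing over the levels and adding the contribution of $f$, we obtain for every feasible step

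$$
(f+\rho)(x+t(e_p-e_q))\le(f+\rho)(x)+t\langle\nabla(f+\rho)(x),e_p-e_q\rangle+4\delta(p,q)^2t^2. \tag{5}
$$

### 4.2 Models and Proposals

A *model* is a convex function $h\le f$ on $X$ that majorizes the linearizations of $f$ at all the points visited so far. The function $f$ is a model, and so is the maximum of these linearizations. A model at some time is also a model at every earlier time.

A *proposal* at $x\in X$ is a pair $(v,\theta)$, where $v\in X$ and $\theta_C\in(0,1]$ for every cell $C$. Given a model $h$, its *value* is

$$
W_F(x;v,\theta)=h(v)+\rho(v)+\sum_C\Big[(1-\theta_C)\psi_C(x(C))+\theta_C\,\psi_C\Big(x(C)+\frac{v(C)-x(C)}{\theta_C}\Big)\Big].
$$

We also put $|\theta|_{>j}=\sum_{\operatorname{level}(C)>j}\theta_C$. One may picture a random sparse move with mean $v-x$ that changes the cell $C$ with probability $\theta_C$. Then $|\theta|_{>j}$ is the expected number of fine cells that change. Since perspectives of convex functions are convex, $W_F$ is jointly convex in $(v,\theta)$.

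**Lemma 4.1** *Let $(v,\theta)$ be a proposal at $x$ with value $W$.*

(a) *(Contraction) For $0<\alpha\le1$, the proposal $(x+\alpha(v-x),\alpha\theta)$ has value at most $(1-\alpha)F(x)+\alpha W$. If $\alpha=\frac12$ and $\rho$ contains a term of level $j$, this bound can be lowered by $\frac{\lambda_j}{8}\|A_j(v-x)\|_1^2$.*

(b) *(Transfer) Let $x'\in X$. Resetting $\theta_C$ to 1 whenever $x'(C)\ne x(C)$ gives a proposal at $x'$ with value at most $W$.*

(c) *(Penalization) Suppose that $\psi_C$ is increased by a function that vanishes at $x(C)$ and is at most $\gamma+b|t-x(C)|$ at each $t\in I_C$. Then the value increases by at most $\gamma\theta_C+b|v(C)-x(C)|$.*

*Proof* In (a), the arguments of $\psi_C$ are unchanged, so each bracket is affine in $\alpha$. It remains to use $h(x)\le f(x)$ and the convexity, or strong convexity, of $h+\rho$. In (b), a bracket that is reset becomes $\psi_C(v(C))$, which by convexity is at most its former value. Part (c) follows by substitution. □

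## 5 The Multilevel 2-Coordinate Method

### 5.1 Description of the Method

The method rests on a difference in cost between the levels. The vector $A_jx$ has at most $N_j$ entries, so a momentum step for it can be carried out with roughly $N_j$ steps. Coarse levels are therefore accelerated frequently and fine levels rarely. The difficulty is to do this without disturbing too many fine cells.

We use a chain of procedures, in which each one calls its predecessor:

$$
\mathrm{Improve}_0,\ \mathrm{Solve}_1,\ \mathrm{Improve}_1,\ \dots,\ \mathrm{Improve}_{J-1},\ \mathrm{Solve}_J .
$$

Each procedure starts at the current point $x$ and will be shown to have one of the following properties, with its own integer constant $Q$. The inequalities are to hold for every function that is a model at the end of the call.

**Property $(\mathrm I_j)$.** Let $F$ be admissible, with prox terms only of levels greater than $j$. Let $\gamma>0$ and $E=N_{j+1}\gamma$. Then $\mathrm{Improve}_j(F,x,\gamma)$ makes at most $QN_{j+1}$ steps. Either it *succeeds* and decreases $F$ by at least $E/Q$, or it *fails* and ends at $x$. If it fails, every proposal at $x$ satisfies

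$$
F(x)-E\le W_F(x;v,\theta)+\gamma|\theta|_{>j}+\sqrt\gamma\,\|v-x\|_{>j}. \tag{6}
$$

**Property $(\mathrm S_j)$.** Let $F$ be admissible, with a prox term of level $j$ and none of smaller level. Let $\varepsilon>0$. Then $\mathrm{Solve}_j(F,x,\varepsilon)$ makes at most $QN_j$ steps and ends at a point $x^+$ with

$$
F(x^+)\le\max\{\mu,\ F(x)-k^3\varepsilon\}+\varepsilon, \tag{7}
$$

where

$$
\mu=\inf\Big\{W_F(x;v,\theta)+\frac{\|v-x\|_{>j}^2}{N_j}:\ |\theta|_{>j}\le N_j\Big\}.
$$

In the descriptions below, $x^0$ is the input point, $N=N_j$, and $Q$ is the constant of the procedure being called. The first procedure is a greedy step of the kind used in [7, 20].

**Procedure $\mathrm{Improve}_0(F,x^0,\gamma)$**

Bound $F(x^0+t(e_p-e_q))$ from above using (5), keeping the terms $\psi_C$ exact. Minimize this bound over all feasible steps. If the minimum is at most $F(x^0)-\gamma/16$, take the step and succeed. Otherwise fail.

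The second procedure uses a decreasing penalty, as in homotopy methods [22], and a pruning operation modeled on pipage rounding [23]. For a cell of level greater than $j$, put $a_C=x^0(C)$. Let $\psi_C^\gamma$ be the largest convex function that is at most $\psi_C+\gamma$ everywhere and at most $\psi_C(a_C)$ at $a_C$.

This function is continuous on $I_C$, lies between $\psi_C$ and $\psi_C+\gamma$, and is nondecreasing in $\gamma$. On each side of $a_C$ it is affine until it first meets $\psi_C+\gamma$, and it equals $\psi_C+\gamma$ from there on. It meets $\psi_C+\gamma$ at the latest at a finite endpoint of $I_C$ other than $a_C$. Define

$$
\pi_C^\gamma(t)=\psi_C^\gamma(t)-\psi_C(t)+\sqrt\gamma\,\delta_C|t-a_C|,\qquad F_\gamma(x)=F(x)+\sum_{\operatorname{level}(C)>j}\pi_C^\gamma(x(C)).
$$

The objective $F_\gamma$ is admissible, and $F_\gamma\ge F$. Set

$$
M=2^{19}J^2Q,\qquad s=2MQN,\qquad \xi=\frac{128N\gamma}{s},\qquad \gamma'=\frac{N\gamma}{2Js},
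$$

so that $\xi\le\gamma$ and $\gamma'\le\gamma/5$. A cell of level greater than $j$ with $x(C)\ne a_C$ is *light* if $\pi_C^\gamma(x(C))<\xi$, and *heavy* otherwise.

**Procedure $\mathrm{Solve}_j(F,x^0,\varepsilon)$**

**Initialization:** $x=x^0$ and $\gamma=k^3\varepsilon/(16N)$.

**General Round:**

(a) While some pair $p\ne q$ has only light cells on its path, move along $\pm(e_p-e_q)$ until one of these cells ceases to be light. Choose the sign so that the initial directional derivative of $F_\gamma$ is nonpositive.

(b) If $F_\gamma(x)-F(x)>32N\gamma$, stop.

(c) Call $\mathrm{Improve}_{j-1}(F_\gamma,x,\gamma')$ repeatedly, until it has succeeded $M$ times or has failed once.

(d) If it failed, replace $\gamma$ by $\gamma/4$. Stop if $16N\gamma\le\varepsilon$, or if $128JQ^2$ rounds have been completed with the current $\gamma$.

The third procedure is a version of the contracting proximal scheme of Doikov and Nesterov [24], with momentum in the variables $A_jx$ only. Put $E=BN\gamma$ and

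$$
\beta=\frac1{192JQ\lceil\ln k\rceil},\qquad \alpha=\frac\beta B,\qquad \varepsilon=\frac{\alpha E}4,
$$

$$
G(x)=F(x)+\frac{\sqrt\gamma}2\|x-x^0\|_{>j},\qquad y(x)=A_j(x-x^0).
$$

**Procedure $\mathrm{Improve}_j(F,x^0,\gamma)$, $1\le j<J$**

**Initialization:** $z^0=0$.

**General Step** ($t=0,\dots,B-1$):

(a) Let $x^{t+1}$ be the output of $\mathrm{Solve}_j(G+r_t,x^t,\varepsilon)$, where

$$
r_t(x)=\lambda_j\alpha^2D_j\Big(\frac{y(x)-(1-\alpha)y(x^t)}{\alpha},\,z^t\Big).
$$

(b) If $F(x^{t+1})\le F(x^0)-\beta E/4$, stop and succeed.

(c) Taking the maximum of all the observed linearizations as the model, define

$$
\varphi_t(z)=\inf\Big\{W_G(x^t;v,\theta)+\frac{\|v-x^t\|_{>j}^2}{N}:\ |\theta|_{>j}\le N,\ y(v)=(1-\alpha)y(x^t)+\alpha z\Big\}.
$$

Let $z^{t+1}$ minimize $\operatorname{cl}\varphi_t(z)+\lambda_j\alpha^2D_j(z,z^t)$.

**Termination:** If there was no success, retrace all the steps back to $x^0$ and fail.

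The function $\varphi_t$ is proper, convex and bounded below, so $z^{t+1}$ is well defined. Computing it requires no steps.

### 5.2 Convergence

**Lemma 5.1** *Property $(\mathrm I_0)$ holds with constant 16.*

*Proof* Suppose that a proposal $(v,\theta)$ at $x$ violates (6). We show that the procedure succeeds. Let $w=v-x$ and $g=\nabla(f+\rho)(x)$. For each cell with $w(C)\ne0$, let $R_C=|w(C)|/\theta_C$, and let $s_C$ be the slope of the chord of $\psi_C$ between $x(C)$ and $x(C)+w(C)/\theta_C$. This slope is finite because the value of the proposal is finite. Since $h+\rho$ majorizes the linearization of $f+\rho$ at $x$,

$$
\langle g,w\rangle+\sum_{C:\,w(C)\ne0}\Big[s_Cw(C)+\Big(\frac\gamma{R_C}+\sqrt\gamma\,\delta_C\Big)|w(C)|\Big]<0 .
$$

With $s_C$ and $R_C$ held fixed, the left-hand side is additive over a conformal decomposition of $w$. It is therefore negative for one of the vectors $w'=e_p-e_q$ in the decomposition. Let $\bar R$ be the least $R_C$ on its path, and let $\delta=\delta(p,q)$. Then

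$$
\langle g,w'\rangle+\sum_Cs_Cw'(C)<-\gamma/\bar R-\sqrt\gamma\,\delta .
$$

Take $t=\min\{\bar R,\sqrt\gamma/(8\delta)\}$. The step $tw'$ stays within all the chords, so it is feasible. The upper bound on the change in $F$ is at most

$$
-t\gamma/\bar R-t\sqrt\gamma\,\delta+4\delta^2t^2\le-t\gamma/\bar R-t\sqrt\gamma\,\delta/2\le-\gamma/16. \qquad\square
$$

**Lemma 5.2** *Suppose that a round of $\mathrm{Solve}_j$ begins at a point that differs from $x^0$ in at most $2s$ coordinates. Then part* (a) *makes at most $2Js$ steps and increases $F_\gamma$ by at most $N\gamma/(8JQ^2)$. If part* (b) *does not stop the procedure, the resulting point differs from $x^0$ in at most $s$ coordinates.*

*Proof* While a cell is light, $x(C)$ lies in the interior of $I_C$, in an interval on which $\psi_C+\pi_C^\gamma$ is affine. It also stays on one side of $a_C$, within distance $\xi/(\sqrt\gamma\,\delta_C)$. Each move is therefore feasible and has stepsize at most $\xi/(\sqrt\gamma\,\delta(p,q))$. By (5) and the choice of sign, it increases $F_\gamma$ by at most $4\xi^2/\gamma$. Each move also reduces the number of light cells, which is initially at most $2Js$. The total increase is at most $8Js\xi^2/\gamma=N\gamma/(8JQ^2)$.

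Now consider the forest formed by the light edges at the end of part (a). None of its components contains two leaves of the tree. If $x_p\neq x_p^0$, then by conservation of the flow $x-x^0$, some edge leaving the component of $p$ carries nonzero flow. This edge is not light. Hence the component contains an endpoint of a heavy edge or a cell of level $j$. If part (b) does not stop the procedure, there are at most $32N\gamma/\xi=s/4$ heavy edges. So at most $s/2+N\le s$ coordinates differ. □

**Lemma 5.3** *If $(\mathrm I_{j-1})$ holds with constant $Q$, then $(\mathrm S_j)$ holds with a constant $O(J^4Q^4\ln k)$.*

*Proof* By Lemma 5.2, part (c) starts with at most $s$ changed coordinates, and it changes at most $2MQN=s$ more. The hypothesis of that lemma therefore holds in every round. There are $O(\ln k)$ values of $\gamma$, at most $128JQ^2$ rounds for each value, and at most $3Js$ steps in each round. This gives the bound on the number of steps.

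Fix a function that is a model at the end of the call, and let $\tau=\max\{\mu,F(x^0)-k^3\varepsilon\}$. We claim that initially, and after every completed round,

$$
F_\gamma(x)\le\tau+16N\gamma. \tag{8}
$$

Initially this follows from $F_\gamma(x^0)=F(x^0)$. In a round without failure, part (c) decreases $F_\gamma$ by at least $MN\gamma'/Q=N\gamma/(4JQ^2)$. The whole round then decreases $F_\gamma$ by at least $N\gamma/(8JQ^2)$, and (8) is preserved.

Suppose that a call fails at $x$. Take a proposal $(v,\theta)$ at $x^0$ with $|\theta|_{>j}\le N$, and let $W=W_F(x^0;v,\theta)$. By Lemma 4.1(c) and (b), it yields a proposal $(v,\theta')$ at $x$ with

$$
W_{F_\gamma}(x;v,\theta')\le W+N\gamma+\sqrt\gamma\,\|v-x^0\|_{>j},\qquad|\theta'|_{>j-1}\le2N+2Js .
$$

Contract this proposal by $\frac12$ and insert it in (6), with $j-1$ and $\gamma'$ in place of $j$ and $\gamma$. Writing $\zeta=\|A_j(v-x)\|_1$, using (3) and multiplying by 2, we get

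$$
\begin{aligned}
F_\gamma(x)\le{}&W+N\gamma+\sqrt\gamma\,\|v-x^0\|_{>j}+\gamma'(4N+2Js)\\
&+\sqrt{\gamma'}\,\|v-x\|_{>j}+\Big(\sqrt{\gamma'}\,\delta_{j-1}\zeta-\frac{\lambda_j}4\zeta^2\Big).
\end{aligned}
$$

The last parenthesis is at most $\gamma'\delta_{j-1}^2/\lambda_j=N\gamma'$. Moreover, $\gamma'(5N+2Js)\le2N\gamma$ and $\sqrt{\gamma'}\le\sqrt\gamma/2$. The triangle inequality now gives

$$
\begin{aligned}
F_{\gamma/4}(x)&\le F_\gamma(x)-\frac{\sqrt\gamma}2\|x-x^0\|_{>j}\\
&\le W+2\sqrt\gamma\,\|v-x^0\|_{>j}+3N\gamma\ \le\ W+\frac{\|v-x^0\|_{>j}^2}N+4N\gamma .
\end{aligned}
$$

Taking the infimum over the proposals proves (8) for $\gamma/4$.

It remains to check the three stopping rules.

- If the procedure stops in part (b), then $F_\gamma(x)\le\tau+17N\gamma$, and so $F(x)<\tau$.
- After $128JQ^2$ rounds with the same $\gamma$, the function $F_\gamma$ has decreased by at least $16N\gamma$, and so $F(x)\le\tau$.
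- If $16N\gamma\le\varepsilon$, then (8) gives $F(x)\le\tau+\varepsilon$. □

**Lemma 5.4** *Let $1\le j<J$. If $(\mathrm S_j)$ holds with constant $Q$ and $\beta\ge24/k^2$, then $(\mathrm I_j)$ holds with constant $4/\beta$.*

*Proof* The procedure makes at most $2BQN\le(4/\beta)N_{j+1}$ steps, and a success gives the required decrease. Suppose that it fails although some proposal at $x^0$ violates (6) for some model. By Lemma 4.1(c), this proposal satisfies

$$
W_G(x^0;v,\theta)\le F(x^0)-E-S,\qquad\text{where}\quad S=\gamma|\theta|_{>j}+\frac{\sqrt\gamma}2\|v-x^0\|_{>j}.
$$

After contracting it by $E/(E+S)$, we may assume that

$$
W_G(x^0;v,\theta)\le F(x^0)-E,\qquad|\theta|_{>j}\le BN,\qquad\|v-x^0\|_{>j}\le2E/\sqrt\gamma. \tag{9}
$$

By (3) and the choice of parameters, any $w$ with $\|w\|_{>j}\le bE/\sqrt\gamma$ satisfies

$$
\lambda_j\alpha^2\|A_jw\|_1^2\le b^2\beta^2E,\qquad\alpha^2\|w\|_{>j}^2/N\le b^2\alpha\beta E. \tag{10}
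$$

Define

$$
\Gamma_t=G(x^t)-F(x^0)+\lambda_j\alpha^2D_j(y(v),z^t).
$$

By (4), (9) and (10), $\Gamma_0\le24\beta^2E\ln k\le\beta E/8$. Since there was no success, $F(x^t)>F(x^0)-\beta E/4$ for all $t\le B$. Hence

$$
\frac{\sqrt\gamma}2\|x^t-x^0\|_{>j}+\lambda_j\alpha^2D_j(y(v),z^t)\le\Gamma_t+\frac{\beta E}4. \tag{11}
$$

We will show that $\Gamma_t\le\beta E/8$ implies $\Gamma_{t+1}\le\Gamma_t-\alpha E/2$. It then follows that $\Gamma_B\le-3\beta E/8$, which contradicts (11).

Assume that $\Gamma_t\le\beta E/8$. By (9) and (11), $\|v-x^t\|_{>j}\le3E/\sqrt\gamma$. By (4), (10) and (11),

$$
r_t(x^t)\le2N\lambda_j\alpha^2\big(\|A_j(v-x^t)\|_1^2+2D_j(y(v),z^t)\big)\le2N\big(9\beta^2+\tfrac34\beta\big)E\le NE .
$$

Also, $k^3\varepsilon\ge6kE/B\ge6NE$. If the maximum in (7) were attained by its second term, we would get $F(x^{t+1})\le F(x^0)-E$, which is a success. Since $r_t\ge0$, it follows that $G(x^{t+1})\le\mu_t+\varepsilon$, where $\mu_t$ is the optimal value of the problem defining $z^{t+1}$. The three-point inequality for that problem yields

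$$
G(x^{t+1})+\lambda_j\alpha^2D_j(y(v),z^{t+1})\le\varphi_t(y(v))+\lambda_j\alpha^2D_j(y(v),z^t)+\varepsilon. \tag{12}
$$

To bound $\varphi_t(y(v))$, transfer $(v,\theta)$ to $x^t$ and contract it by $\alpha$. At most $BQN$ steps have been made, so the weights of the resulting proposal on levels greater than $j$ sum to at most $\alpha(BN+2JBQN)\le N$. This proposal is thus feasible in the definition of $\varphi_t(y(v))$. The model used in that definition lies below every later model. By (9) and (10),

$$
\varphi_t(y(v))\le(1-\alpha)G(x^t)+\alpha(F(x^0)-E)+9\alpha\beta E .
$$

Substituting in (12) and using $G(x^t)>F(x^0)-\beta E/4$, we obtain

$$
\Gamma_{t+1}\le\Gamma_t-\alpha E\big(1-\tfrac\beta4-9\beta-\tfrac14\big)\le\Gamma_t-\alpha E/2. \qquad\square
$$

These lemmas give the upper bound in (1).

**Theorem 5.1** *For every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. Let $k\ge2$, and suppose that either*

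(a) *$X=\Delta_n$ and $x^0$ is a vertex, or*

(b) *$X$ and $x^0\in X$ are arbitrary, and $n\le k^{1-\eta}$.*

*Then there is a 2-coordinate method starting at $x^0$ such that, for every $f$ satisfying Assumption 1,*

$$
f(x^k)-f^*\le C_\eta\,\frac{R^2V_k}{k^{2-\eta}} .
$$

*Proof* First move to a vertex $\bar x$ of $X$ that minimizes $\langle\nabla f(x^0),\cdot\rangle$. This takes one step in case (a) and at most $n-1$ steps in case (b). By Lemma 3.1(b) and convexity,

$$
f(\bar x)-f^*\le\sigma_2R^2/8\le R^2V_k .
$$

This settles the theorem for bounded $k$, so let $k$ be large in terms of $\eta$.

Take $J=\lceil4/\eta\rceil$. By Lemmas 5.1, 5.3 and 5.4, property $(\mathrm S_J)$ holds. All the constants $Q$ along the way are bounded by a power of $\ln k$ depending only on $J$, so the condition $\beta\ge24/k^2$ is met.

Call $\mathrm{Solve}_J(F,\bar x,\varepsilon)$ with $\varepsilon=R^2V_k/k^2$, with $\psi_C=0$ on $I_C$, and with

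$$
F(x)=f(x)+\lambda_JD_J(A_J(x-\bar x),0).
$$

Then remain at its output. Since $N_J\le k^{1-1/J}$, at most $k$ steps are used in total.

Let $x^*$ be optimal, take the model $h=f$, and consider a proposal $(x^*,\theta)$ at $\bar x$. In case (b), take $\theta\equiv1$, so that $|\theta|_{>J}=n\le N_J$. In case (a), take $\theta_C=1/n$ on the leaves where $\bar x$ vanishes, and $\theta_C=1$ elsewhere. Those coordinates do not decrease and have no upper bound, so all the terms $\psi_C$ vanish, and $|\theta|_{>J}\le2\le N_J$.

In both cases $F(\bar x)-k^3\varepsilon\le f^*$, so (4) and (7) give

$$
f(x^k)-f^*\le6\lambda_JR^2\ln k+\frac{\delta_J^2R^2}{N_J}+\varepsilon=\frac{16R^2V_k\,(6B\ln k+1)}{N_J^2}+\varepsilon .
$$

The right-hand side is at most a constant depending on $J$ times $R^2V_k\,k^{-2+3/J}\ln k$, and $3/J<\eta$. □

## 6 A Lower Bound for All Deterministic Methods

As in the classical constructions [16, 17], we smooth a maximum of pieces that are revealed one at a time. Here each piece must withstand a number of queries proportional to the dimension. We achieve this by placing the useful directions in a subspace that is far from all sparse vectors, and by adding to each piece a wall around the earlier queries. A wall function was used in [25] to prove lower bounds for parallel algorithms.

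We rely on three published facts.

- **Kashin's theorem** [26]. There is an absolute constant $\kappa\in(0,\frac12]$ such that every $\mathbb R^m$ has a subspace of dimension $\lfloor m/2\rfloor$ on which $\|y\|_1\ge2\kappa\sqrt m\,\|y\|$.
- **The Sudakov–Fernique inequality** [27, Theorem 2.2.3]. If two almost surely bounded Gaussian processes have the same mean function, and the increments of the first have no larger variances than those of the second, then the expected supremum of the first is at most that of the second.
- **Gaussian concentration** [28, Theorem 5.6]. A $\zeta$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $\exp(-t^2/(2\zeta^2))$.

### 6.1 The Construction

Fix a 2-coordinate method on $\Delta_n$ and integers $m\ge2$ and $k$ with $\sigma_m>0$ and

$$
m\le k\le cm^2/\ln m, \tag{13}
$$

where $c$ is a small absolute constant. In particular, $m$ is large. The notation of Sect. 5 is no longer in force. Put

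$$
b=\lfloor\kappa^2m/4\rfloor,\qquad T=\lceil k/b\rceil,\qquad\Lambda=1+2/\kappa,\qquad\nu=1/(8\Lambda^2),
$$

$$
r=36\Lambda\sqrt T,\qquad M=48T^{3/2}\sqrt{m\ln m}.
$$

By (13), $T=O(k/m)=O(cm/\ln m)$.

Choose indices $p_1,\dots,p_m$ at pairwise distances at least $\sqrt{\sigma_m}$. Define an $m\times n$ matrix $A$ and an affine map $y(\cdot)$ by

$$
A_{ip}=\max\{0,\ 1-2d(p,p_i)/\sqrt{\sigma_m}\},\qquad y(x)=M(Ax-e/m).
$$

The open balls of radius $\sqrt{\sigma_m}/2$ around the $p_i$ are disjoint. Thus each column of $A$ has at most one nonzero entry, a step changes at most two entries of $y(x)$, and $Ae_{p_i}=e_i$. Moreover,

$$
\|A(e_p-e_q)\|\le\|A(e_p-e_q)\|_1\le2d(p,q)/\sqrt{\sigma_m}. \tag{14}
$$

When $p$ and $q$ lie in the balls around different centers $p_i$ and $p_{i'}$, this follows from $\sqrt{\sigma_m}-d(p,p_i)-d(q,p_{i'})\le d(p,q)$. Otherwise at most one row $i$ contributes, and it follows from $|d(p,p_i)-d(q,p_i)|\le d(p,q)$.

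Let $U$ be a subspace of Kashin's subspace that has dimension $\lfloor m/2\rfloor-1$ and is orthogonal to $e$. Let $P$ be the orthogonal projection onto $U^\perp$. If $y\in U$ and $|S|\le\kappa^2m$, then

$$
2\kappa\sqrt m\,\|y\|\le\|y\|_1\le\kappa\sqrt m\,\|y\|+\sqrt m\,\|y_{S^c}\|,
$$

and so $\|y_S\|^2\le(1-\kappa^2)\|y\|^2$. Consequently,

$$
\|Pw\|\ge\kappa\|w\|\qquad\text{whenever $w$ has at most $4b$ nonzero entries.} \tag{15}
$$

We simulate the method in $T$ phases. Phase $t$ consists of the iterates $x^i$ with $(t-1)b<i\le\min\{tb,k\}$, and $x^0$ is assigned to phase 1. We call the vectors $y(x^i)$ *queries*. The following objects are known at the beginning of phase $t$.

- $H_t$ is the set of vectors that differ from $y(x^{(t-1)b})$ in at most $2b$ entries. It contains all the queries of phase $t$.
- $a_t$ is a minimizer of $\|Py\|$ over $H_t$. It exists because $H_t$ is a finite union of affine subspaces.
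- $Y_t$ is the set of queries $y$ of earlier phases with $\|Py\|\le r$, and $\Omega_t=\operatorname{conv}(\{0\}\cup PY_t)$.

By (15),

$$
\|y-a_t\|\le2\|Py\|/\kappa\qquad(y\in H_t). \tag{16}
$$

At this point we choose a vector $v_t$ by the next lemma. We write $\vartheta=\sqrt{m\ln m/T}$ and $\Phi_t=\sum_{i=1}^m\cosh\big(\vartheta(v_1+\dots+v_t)_i\big)$, with $\Phi_0=m$.

**Lemma 6.1** *If $c$ is small enough, there is a vector $v_t\in U$, orthogonal to $a_1,\dots,a_t$ and to $v_1,\dots,v_{t-1}$, such that*

(a) *$\frac18\le\|v_t\|^2\le1$;*

(b) *$\langle v_t,y\rangle\le\frac14$ for all $y\in Y_t$;*

(c) *$\langle v_t,y\rangle+\kappa^{-1}\operatorname{dist}(Py,2\Omega_t)\ge-\frac14$ for all $y\in H_t$ with $\|Py\|\le r$;*

(d) *$\Phi_t\le(1+1/T)\exp(\vartheta^2/(2m))\,\Phi_{t-1}$.*

*Proof* Let $g$ be a standard Gaussian vector in $\mathbb R^m$, and let $v_t$ be the projection of $g/\sqrt m$ onto the permitted subspace. The dimension of that subspace lies between $m/4$ and $m/2$. Thus (a) fails with exponentially small probability, which is at most $m^{-4}$.

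Put $\zeta=2r/(\kappa\sqrt m)$, so that $\zeta^2=O(c/\ln m)$. If $y\in Y_t$ comes from phase $t'$, then $\langle v_t,y\rangle=\langle v_t,y-a_{t'}\rangle$. By (16), this is a centered Gaussian variable with standard deviation at most $\zeta$. For small $c$, condition (b) therefore fails with probability at most $(k+1)m^{-4}\le m^{-2}$.

For (c), let $S=\{y\in H_t:\|Py\|\le r\}$. This set is compact by (16), and we may assume that it is nonempty. Define

$$
Z=\sup_{y\in S}\big[-\langle v_t,y\rangle-\kappa^{-1}\operatorname{dist}(Py,2\Omega_t)\big],
$$

$$
Z'=\kappa^{-1}\sup_{y\in S}\big[\langle g,Py\rangle/\sqrt m-\operatorname{dist}(Py,2\Omega_t)\big].
$$

The two processes have the same mean function. For $y,y'\in S$, inequality (15) gives

$$
\operatorname{Var}\langle v_t,y-y'\rangle\le\frac{\|y-y'\|^2}m\le\frac{\|P(y-y')\|^2}{\kappa^2m}.
$$

Hence $\mathbb EZ\le\mathbb EZ'$. Comparing $Py$ with its nearest point in $2\Omega_t$, which is at distance at most $r$, we find that

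$$
\kappa\sqrt m\,Z'\le\max_{w\in2\Omega_t}\langle g,w\rangle+r\max\{0,\|g\|-\sqrt m\}.
$$

The polytope $2\Omega_t$ has at most $k+2$ vertices, each of norm at most $2r$. Also, $\mathbb E\|g\|\le\sqrt m$ and $\operatorname{Var}\|g\|\le1$. For small $c$ it follows that

$$
\mathbb EZ\le\zeta\big(\sqrt{2\ln(k+2)}+1\big)\le\tfrac18 .
$$

Since $v_t\perp a_t$, inequality (16) shows that $Z$ is a $\zeta$-Lipschitz function of $g$. By concentration, (c) fails with probability at most $m^{-4}$.

Each entry of $v_t$ is a centered Gaussian variable with variance at most $1/m$, so $\mathbb E\Phi_t\le\exp(\vartheta^2/(2m))\Phi_{t-1}$. By Markov's inequality, (d) holds with probability at least $1/(T+1)$. This exceeds the sum of the three failure probabilities. □

Define the pieces

$$
q_0(y)=\|Py\|^2-3T,\qquad q_t(y)=\langle v_t,y\rangle+\frac2\kappa\operatorname{dist}(Py,\Omega_t)-t\quad(t\ge1).
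$$

They are convex, and $q_t$ is $\Lambda$-Lipschitz for $t\ge1$. Put

$$
G_t=\max_{0\le s\le t}q_s,\qquad g_t(y)=\min_z\Big\{G_t(z)+\frac{\|z-y\|^2}{2\nu}\Big\},\qquad f_t(x)=\frac{\nu\sigma_m}{4M^2}\,g_t(y(x)).
$$

During phase $t$, the method is given the values and gradients of $f_t$. The Moreau envelope $g_t$ is convex and has a $1/\nu$-Lipschitz gradient. By (14), every $f_t$ satisfies Assumption 1.

### 6.2 The Bound

**Lemma 6.2** *If $y$ is a query of phase $t$, then $g_T(y)=g_t(y)\ge-T-1$ and $\nabla g_T(y)=\nabla g_t(y)$.*

*Proof* Let $z$ attain the minimum defining $g_t(y)$. It suffices to show that $G_t(z)\ge-T-1$ and that $q_s(z)\le G_t(z)$ for all $s>t$. Indeed, since $G_T\ge G_t$, the point $z$ then also attains the minimum defining $g_T(y)$, and both gradients equal $(y-z)/\nu$.

The optimality condition for $z$ reads $y-z=\nu(2\beta Pz+w)$, for some $\beta\in[0,1]$ and some $w$ with $\|w\|\le\Lambda$. Therefore $\|z-\tilde y\|\le\nu\Lambda$, where

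$$
\tilde y=(I-P)y+\tau Py,\qquad\tau=\frac1{1+2\nu\beta}\in[\tfrac12,1].
$$

For all $s\ge1$ we thus have $|q_s(z)-q_s(\tilde y)|\le\frac18$ and $\langle v_s,\tilde y\rangle=\langle v_s,y\rangle$.

Suppose first that $\|Py\|\le r$. Since $\Omega_t$ is convex and contains $0$,

$$
\operatorname{dist}(\tau Py,\Omega_t)=\tau\operatorname{dist}(Py,\Omega_t/\tau)\ge\tfrac12\operatorname{dist}(Py,2\Omega_t).
$$

By Lemma 6.1(c), $q_t(z)\ge-t-\frac38$. For $s>t$ we have $y\in Y_s$, and so $\tau Py\in\Omega_s$. By Lemma 6.1(b), $q_s(z)\le\frac38-s<q_t(z)$.

Suppose now that $\|Py\|>r$. For $s>t$ we have $v_s\perp a_t$ and $0\in\Omega_s$, so (16) gives $q_s(z)\le2\Lambda\|Py\|$. On the other hand, by the choice of $r$,

$$
q_0(z)\ge\big(\tfrac12\|Py\|-1\big)^2-3T\ge\tfrac19\|Py\|^2-3T\ge2\Lambda\|Py\|.
$$

Both required inequalities therefore hold in either case. □

**Theorem 6.1** *There is an absolute constant $c>0$ with the following property. Let $2\le m\le k\le cm^2/\ln m$. For every 2-coordinate method on $\Delta_n$ there is a function $f$ satisfying Assumption 1 such that*

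$$
\min_{0\le i\le k}f(x^i)-f^*\ge c\,\frac{m\sigma_m}{k^2\ln m}.
$$

*Proof* We may assume that $\sigma_m>0$. Take $f=f_T$. By Lemma 6.2, the simulated run is the actual run of the method on $f$.

By Lemma 6.1(d), $\Phi_T\le3m^{3/2}$. Since $m$ is large, $\|\sum_tv_t\|_\infty\le2\sqrt{T\ln m/m}$. The vector $y^*=-24T\sum_tv_t$ therefore satisfies $\|y^*\|_\infty\le M/m$, and it is orthogonal to $e$. It follows that

$$
x^*=\sum_{i=1}^m\Big(\frac1m+\frac{y_i^*}M\Big)e_{p_i}\in\Delta_n,\qquad y(x^*)=y^* .
$$

We have $Py^*=0$ and $\langle v_t,y^*\rangle=-24T\|v_t\|^2\le-3T$ for every $t$. Hence $g_T(y^*)\le G_T(y^*)=-3T$. By Lemma 6.2, for every $i\le k$,

$$
f(x^i)-f^*\ge\frac{\nu\sigma_m}{4M^2}\,T=\frac{\nu\sigma_m}{4\cdot48^2\,T^2m\ln m}.
$$

Since $T=O(k/m)$, the result follows after decreasing $c$ if necessary. □

Theorems 5.1(a) and 6.1 together prove (1).

*Remark 6.1* The bound persists if the method may use full minimization steps as in [7], even over all pairs at once, with ties resolved by the oracle. In phase $t$, return a minimizer of $f_t$ over the permitted steps. Since $f\ge f_t$, with equality at the returned point, that point also minimizes $f$ over these steps.

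*Remark 6.2* The point $y^*$ minimizes $g_T$ over $\mathbb R^m$, and $\|y^*\|^2\le576T^3$. After rescaling, the construction therefore applies to unconstrained convex minimization on $\mathbb R^m$ with an $L$-Lipschitz gradient and a minimizer within distance $R_0$ of the origin. In the range (13), every deterministic method that changes at most two variables per iteration has worst-case error $\Omega(LR_0^2m^2/k^2)$. This is sharp up to a constant, as is seen by running the fast gradient method one coordinate at a time.

*Remark 6.3* For randomized methods started at a vertex, the sparsity argument of [12, 15] gives the following bound. Take $m=2k+2\le n$ with $\sigma_m>0$, and let $f(x)=\frac{\sigma_m}8\|Ax-e/m\|^2$. Then $f^*=0$. The vector $Ax^k$ has at most $m/2$ nonzero entries, so $f(x^k)\ge\sigma_m/(16m)$.

## 7 Examples

### 7.1 Equal Local Lipschitz Constants

Let $L_{pq}=L$ for all $p\ne q$. Then $V_k=L\min\{k,n\}$. Taking $m=\min\{k,n\}$ in Theorem 6.1, we obtain, as $k\to\infty$ and uniformly in $n$,

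$$
\mathcal E_k=L\min\Big\{\frac1k,\frac n{k^2}\Big\}\,k^{o(1)}\qquad\text{for }k\le cn^2/\ln n .
$$

The same formula holds for the class of convex functions whose gradient is $L$-Lipschitz in the Euclidean norm. Such functions satisfy $L_{pq}\le2L$, and the function of Sect. 6 belongs to the class because $A$ now merely selects $m$ coordinates.

The range of $k$ cannot be extended beyond $n^{2+o(1)}$. One query of the center of gravity method [16] costs at most $n-1$ steps, so its error bound is halved every $O(n^2)$ steps.

### 7.2 Data of Low Dimension

Suppose that $L_{pq}=2\|a_p-a_q\|^2$ for points $a_1,\dots,a_n$ in the unit ball of $\mathbb R^D$, where $D\ge2$. These are the constants of the dual Chebyshev center problem considered in [7]. A volume comparison gives $\sigma_m\le32m^{-2/D}$, so $V_k\le32k^{1-2/D}$. For every convex $f$ with these constants, quadratic or not, Theorem 5.1(a) yields

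$$
f(x^k)-f^*=O\big(k^{-1-2/D+\eta}\big),
$$

with a constant depending only on $\eta$.

If the data contain $2k+2$ points with separation of order $k^{-1/D}$, then Theorem 6.1 with $m=k$ gives $\mathcal E_k=k^{-1-2/D+o(1)}$. By Remark 6.3, randomized methods started at a vertex cannot improve this exponent.

### 7.3 SVM Training Problems

Consider the dual SVM problem with penalty parameter $C_0$ and kernel $\exp(-\|a-a'\|^2)$, for data in the unit ball of $\mathbb R^D$ with $D\ge2$. Multiplying each variable by its label brings the problem to the form (P), with $R\le nC_0$ and $L_{pq}\le2\|a_p-a_q\|^2$. Thus $V_k\le32n^{1-2/D}$. For $k^{1-\eta}\ge n$, Theorem 5.1(b) gives the error bound

$$
O\big(C_0^2\,n^{3-2/D}/k^{2-\eta}\big),
$$

with no assumption on the conditioning of the kernel matrix.

## 8 Conclusions

We showed that the efficiency of 2-coordinate methods on convex problems is controlled by the packing numbers of the metric $\sqrt{L_{pq}}$. The quantity $V_k$ takes the place of the dimension, and the rate $V_k/k^{2-o(1)}$ is attained by feasible steps, also under two-sided bounds. On the unit simplex this rate is optimal among deterministic methods, provided that $V_k$ is attained by a packing of at least about $\sqrt k$ indices.

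Three questions remain open. First, the bounds in (1) do not match when only smaller packings attain $V_k$. For a fine grid on a line, they place the exponent of $1/k$ between $2$ and $5/2$. Second, the proof of Theorem 6.1 uses determinism, and we do not know whether randomized methods can beat $n/k^2$ when $k\gg n$. Third, the method of Sect. 5 is not meant for practical use: its constant $C_\eta$ is very large, and it solves auxiliary convex problems between steps. It would be valuable to obtain the same rate with a logarithmic overhead and nearly linear work per iteration.
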